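\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\KL}{\mathrm{KL}}

\title{Limits of orthogonal super greedy approximation and learning: the largest step-size and the fewest iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The orthogonal super greedy algorithm (OSGA) selects $s$ atoms per iteration. Fang, Lin and Xu analyzed it for $s$ up to the order of the inverse coherence, and asked which property of the dictionary really limits $s$. We show that, for each dictionary whose sparse eigenvalues are bounded below, the best constant in their approximation inequality has order $1+s\omega$, where $\omega$ is a soft-thresholded coherence. We then determine how many iterations learning requires. Take $n$ samples, $N\gg n$ Gaussian atoms, noise level $\sigma$ and $\eps=\log N/n$. Every learner that alternates $m$ times between computing correlations and fetching atoms has worst-case error at least of order $\eps^{1-2^{-m}}+\sigma\sqrt\eps$ on the convex hull of the signed atoms, whatever its computing power. This holds until the first term reaches order $\eps$, and OSGA with doubling step-sizes attains it. At low noise, $\log_2\log n+O(1)$ iterations are therefore necessary and sufficient for error $O(\eps)$.
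\end{abstract}

\section{Introduction}

An iteration of the orthogonal greedy algorithm (OGA) correlates the residual with the whole dictionary, selects one atom, and solves a least squares problem. Its approximation and learning rates were established by Barron et al.\ \cite{BCDD}. Since a pass through the dictionary is expensive, Liu and Temlyakov \cite{LT1} proposed to select $s$ atoms in each pass. They proved that the resulting algorithm, OSGA, keeps the rate of OGA on the convex hull of a dictionary of coherence $M$ when $s\le(2M)^{-1}$. Fang, Lin and Xu \cite{FLX} extended this estimate to arbitrary targets and derived the learning rate $(\log n/n)^{1/2}$. Their experiments suggested that incoherence is too strong an assumption. In their first two closing remarks they asked for the essential condition on the dictionary, and for the step-size that it dictates.

Further positive results are known under various assumptions. Liu and Temlyakov \cite{LT2} treated Bessel dictionaries with a thresholded variant, whose error is controlled by the number of atoms selected rather than by the number of iterations. Wei and Ye \cite{WY} proved Lebesgue-type inequalities under the restricted isometry property, and Shao et al.\ \cite{Shao} did so under incoherence. For exactly sparse targets, Xu \cite{Xu} and Cheng et al.\ \cite{Cheng} gave conditions under which large steps save iterations. All these conditions are sufficient ones. They do not say when a given dictionary forbids a larger step, or whether a better selection rule could save more iterations. This paper addresses both questions.

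For OSGA approximation, we introduce a number $\omega$ between $M^2/4$ and $M$, computed from the Gram matrix. The inequality of \cite{FLX} holds for every dictionary with a constant of order $1+s\omega$. Conversely, this order is necessary for each dictionary whose subsets of size $2s+1$ are uniformly linearly independent. The admissible step-size is thus $1/\omega$. For such a dictionary with at least $2n$ atoms in $\mathbf R^n$, it is $O(\sqrt n)$.

For OSGA learning, we consider a very favorable dictionary, consisting of independent Gaussian features. Our main theorem is a lower bound for all learners that access the data as a greedy algorithm does. With $\eps=\log N/n$ and no noise, the best errors after one, two and three iterations have orders
$$
\eps^{1/2},\qquad \eps^{3/4},\qquad \eps^{7/8},
$$
and the pattern continues with constants independent of the number of iterations. It is unchanged if each iteration may make $\eps^{-1/2}$ adaptive passes and the learner may fetch far more than $n$ atoms. OSGA attains these errors.

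The closest lower bounds that we know are those of Celentano, Montanari and Wu \cite{CMW}; see also \cite{MW}. They show that approximate message passing is optimal among first order methods with Lipschitz updates, for a fixed number of iterations and in the limit $n/N\to\delta>0$. The recursion $u\mapsto\sqrt{\eps(u+\sigma^2)}$ behind our exponents is what the state evolution over $\ell^1$ balls of Donoho et al.\ \cite{DJMM} suggests under extreme undersampling. Our theorem concerns finite $n$ with $N$ polynomially larger, allows arbitrary measurable updates, and lets the number of iterations grow. The two access models are not nested (Remark \ref{rem:scope}). We use the Gaussian conditioning technique of \cite{Bol,BM}. Signals with several scales were used for lower bounds in \cite{DIPW}, and information bounds for matrix-vector queries in \cite{SER}. Doubly logarithmic lower bounds also occur in adaptive sensing \cite{PW}, where the learner designs new measurements. Here the sample is fixed.

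Section 2 recalls OSGA and defines the competing learners. Section 3 states the results, Section 4 proves them, and Section 5 discusses their scope.

\section{Greedy-type algorithms}

Let $\D=\{g_1,\dots,g_N\}$ consist of unit vectors in a real Hilbert space $H$. Write $G_{ij}=\langle g_i,g_j\rangle$, $M=\max_{i\ne j}|G_{ij}|$, $\Phi c=\sum_jc_jg_j$, and
$$
\|h\|_{\mathcal L_1}=\min\{\|c\|_1:h=\Phi c\}.
$$
Given $f\in H$ and $s\le N$, OSGA starts from $r_0=f$. At step $k$ it chooses a set $I_k$ of $s$ indices with the largest values of $|\langle r_{k-1},g_j\rangle|$. Then $r_k$ is $f$ minus its orthogonal projection onto the span of all atoms chosen so far. In the learning problem we also allow a step-size $s_k$ that depends on $k$.

Let $C(\D,s)$ be the least constant such that
\begin{equation}\label{oracle}
\|r_k\|^2\le\|f-h\|^2+C(\D,s)\frac{\|h\|_{\mathcal L_1}^2}{sk}
\end{equation}
for all $f\in H$, $h\in\operatorname{span}\D$ and $k\ge1$, however ties are broken. In this notation, \cite[Theorem 2.3]{BCDD} states that $C(\D,1)\le4$, and \cite[Theorem 3.1]{FLX} states that $C(\D,s)\le27/2$ for $s\le(2M)^{-1}+1$. Our proofs use neither statement.

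In learning, the samples $(x_i,y_i)_{i=1}^n$ give a vector $y\in\mathbf R^n$ and a matrix $X=(g_j(x_i))$ with columns $X_j$. A greedy algorithm uses $X$ in two ways. A \emph{scan} chooses $v\in\mathbf R^n$ and obtains all the correlations $X^Tv$. A \emph{fetch} chooses $j$ and obtains $X_j$. Fix $0<\gamma<1$.

\begin{definition}
An \emph{$(m,p)$-learner} receives $y$ and accesses $X$ in rounds $0,1,\dots,m$. Round $0$ consists of fetches. Each later round consists of at most $p$ scans followed by fetches. There are at most $N^{1-\gamma}$ fetches in total. Every query, and the final estimator, may be any measurable function of $y$, the earlier answers and private randomness.
\end{definition}

Thus $m$ iterations of OSGA, selecting at most $N^{1-\gamma}$ atoms, form an $(m,1)$-learner. So do $m$ iterations of greedy boosting, or of iterative soft, half or hard thresholding, provided the iterates together involve at most $N^{1-\gamma}$ atoms. Some bound on $p$ is needed, since $n$ scans reveal $X$.

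\section{Limits of approximation and learning by OSGA}

We first fix the statistical model, and then treat approximation and learning in turn.

\subsection{The statistical model}

Let the input be standard Gaussian in $\mathbf R^N$ and let $g_j$ be its $j$th coordinate. These atoms are orthonormal for the population norm $\|\cdot\|_\rho$. The regression function is $f_\rho=\sum_j\beta_jg_j$ with $\|\beta\|_1\le1$, and
\begin{equation}\label{model}
y=X\beta+\sigma\xi,
\end{equation}
where all entries of $X$ and $\xi$ are independent standard Gaussians. The excess generalization error of $\hat f$ is $\|\hat f-f_\rho\|_\rho^2$. In all statements about this model we assume
$$
n\le N^{1-\gamma},\qquad \log N\le\sqrt n,\qquad n\ge n_0(\gamma),
$$
and put $\eps=\log N/n$. This includes the dictionary sizes $N\sim n^a$ of \cite{FLX} for every $a>1$.

\subsection{The largest step-size}

Define the \emph{effective coherence} of an arbitrary dictionary by
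\begin{equation}\label{omega}
\omega=\min\Big\{w\ge0:\ \max_i\sum_{j\ne i}(|G_{ij}|-w)_+^2\le w\Big\}.
\end{equation}
By continuity, equality holds at $w=\omega$. Clearly $\omega\le M\le\omega+\sqrt\omega$, so $M^2/4\le\omega\le M$.

\begin{theorem}\label{thm:approx}
For every dictionary and every $s\le N$,
$$
C(\D,s)\le100(1+s\omega).
$$
If $N\ge2s+1$ and the Gram matrix of any $2s+1$ atoms has least eigenvalue at least $\lambda>0$, then
$$
C(\D,s)\ge\frac{\lambda^3}{162}(1+s\omega).
$$
\end{theorem}

Both bounds concern the same given dictionary. When $\lambda$ is bounded below, the condition sought in \cite{FLX} is therefore $s\omega=O(1)$, as far as \eqref{oracle} is concerned. It can be much weaker than $sM=O(1)$. For example, if each atom is orthogonal to all but $q$ others, then $\omega\le qM^2$. On the other hand, no restricted isometry assumption permits $s\gg M^{-2}$. Redundancy imposes a further limit.

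\begin{corollary}\label{cor:welch}
If $\dim H=n$ and $N\ge2n$, then $\omega\ge1/(4\sqrt n)$. Under the eigenvalue assumption of Theorem \ref{thm:approx}, it follows that $C(\D,s)\ge\lambda^3s/(648\sqrt n)$.
\end{corollary}

The obstruction in Theorem \ref{thm:approx} appears in the first iteration. The next subsection shows how quickly later iterations can overcome it.

\subsection{The fewest iterations}

Our main result is the following lower bound in the model \eqref{model}.

\begin{theorem}\label{thm:lower}
There is $c=c(\gamma)>0$ with the following property. Let $\sigma\ge0$, $p\ge\eps^{-1/2}$ and $m\ge1$, and suppose that $(p\eps)^{2^{1-m}}\le1/16$. For every $(m,p)$-learner there is a fixed $\beta$ with $\|\beta\|_1\le1$ such that, with probability at least $2/3$,
$$
\|\hat f-f_\rho\|_\rho^2\ge c\,\eps\,(p\eps)^{-2^{1-m}}.
$$
For $p=\eps^{-1/2}$ the right side equals $c\,\eps^{1-2^{-m}}$.
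\end{theorem}

The hard target has coefficients on $m+1$ scales. Until the atoms of one scale have been fetched, they act as noise that hides the next scale from every scan. A round can thus remove only one scale. OSGA makes this much progress on every target.

\begin{theorem}\label{thm:upper}
Run $m\le\log N$ iterations of OSGA, selecting at step $t$ the $s_t$ new atoms with the largest $|X_j^Tr_{t-1}|$. Suppose that $s_t\ge2^{t-m}s_m$ for all $t$, and that $d=\sum_ts_t\le10^{-3}/\eps$. For every $\beta$ with $\|\beta\|_1\le1$, with probability at least $1-1/N$,
$$
\|\hat f-f_\rho\|_\rho^2\le C\Big(\frac1{s_m}+\sigma^2d\eps+\eps^{1-2^{-m}}\Big),
$$
where $C$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $0\le\sigma\le1$, $1\le p\le\eps^{-1/2}$, $m\ge1$ and $\eps^{2^{-m}}\le1/16$. The least error that an $(m,p)$-learner can guarantee with probability $1/2$ for every $\|\beta\|_1\le1$ is, up to factors depending only on $\gamma$,
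$$
R_m=\eps^{1-2^{-m}}+\sigma\sqrt\eps .
$$
OSGA attains it with $s_t=\lceil2^{t-m}s\rceil$ and $s=\lfloor1/(3000R_m)\rfloor$.
\end{corollary}

The second term is the usual statistical rate over an $\ell^1$ ball \cite{RWY}. The first is the price of having only $m$ iterations. By Theorem \ref{thm:upper}, the constant step-size $\lfloor s/m\rfloor$ also attains $R_m$, up to a factor $O(m)$. We note three consequences.

First, let $\sigma=\eps^b$ with $0\le b<1/2$ fixed. The least number of rounds that gives the rate $\sigma\sqrt\eps$ is exactly
$$
\Big\lceil\log_2\frac{2}{1-2b}\Big\rceil .
$$
The rate $\sqrt\eps$ of \cite{FLX} is reached in one round, and one round cannot improve it even without noise.

Second, let $\sigma\le\sqrt\eps$. Then $\log_2\log n+O(1)$ rounds are necessary and sufficient for error $O(\eps)$. By Theorem \ref{thm:lower}, this remains true with $\eps^{-0.99}$ scans per round.

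Third, the empirical coherence of this dictionary has order $M\asymp\sqrt\eps$. For fixed $m$ and $\sigma=0$, an error bound $O(1/s)$ therefore persists up to $s\asymp M^{-2+2^{1-m}}$ and no further.

Theorem \ref{thm:upper} uses atoms of unit population norm, whereas Algorithm 1 of \cite{FLX} rescales them to unit empirical norm. The lower bound also covers that version.

\begin{corollary}\label{cor:norm}
Let $s\le n$, $m\ge1$ and $\eps^{2^{-m}}\le1/16$. Run $m$ iterations of OSGA with the columns $X_j/\|X_j\|_2$, stopping if the residual vanishes. For every $\sigma\ge0$ there is $\beta$ with $\|\beta\|_1\le1$ for which the estimator has error at least $c(\gamma)\eps^{1-2^{-m}}$ with probability at least $1/2$. The same holds for the truncated estimator.
\end{corollary}

\section{Proofs}

For an index set $S$, we write $c_S$ for the restriction of a vector to $S$, extended by zero where appropriate, and $X_S$ for the corresponding columns of $X$. Theorem \ref{thm:approx} rests on one inequality.

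\begin{lemma}\label{lem:row}
For all $b\in\mathbf R^N$, $\ \|(G-I)b\|_\infty\le\sqrt\omega\,\|b\|_2+\omega\|b\|_1$.
\end{lemma}

\begin{proof}
Use $|G_{ij}|\le(|G_{ij}|-\omega)_++\omega$, the Cauchy--Schwarz inequality and \eqref{omega}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
\emph{Upper bound.} Put $\Delta=1/s+\omega$. By homogeneity, it suffices to take $h=\Phi c$, $\|c\|_1\le1$, nearest to $f$ among all such elements, and to prove
$$
e_k:=\|r_k\|^2-\|f-h\|^2\le100\Delta/k .
$$
Let $w_k$ have entries $s^{-1}\operatorname{sgn}\langle r_{k-1},g_j\rangle$ on $I_k$ and zero elsewhere. The selection rule and Lemma \ref{lem:row} give
\begin{equation}\label{w}
\max_{j\notin I_k}|\langle r_{k-1},g_j\rangle|\le\langle r_{k-1},\Phi w_k\rangle,\qquad
\|\Phi w_k\|^2\le\|Gw_k\|_\infty\le\tfrac1s+\sqrt{\tfrac\omega s}+\omega\le\tfrac32\Delta .
\end{equation}

We first show that little of $c$ is missed in the first step. Write $c=a+b$ with $a=c_{I_1}$, and put $\theta=\|b\|_1$ and $h'=\Phi(a+\theta w_1)$. Then $\|a\|_1\le1-\theta$, so $\|h'\|_{\mathcal L_1}\le1$. By \eqref{w}, $\langle f,h'\rangle\ge\langle f,h\rangle$. Since $\theta(2-\theta)\le1$,
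\begin{align*}
\|h'\|^2&=a^TGa+\theta(2a+\theta w_1)^TGw_1\le a^TGa+\tfrac32\Delta,\\
\|h\|^2&=a^TGa+\|b\|_2^2+(2a+b)^T(G-I)b\ge a^TGa+\|b\|_2^2-2\sqrt\Delta\|b\|_2-\Delta .
\end{align*}
The minimality of $h$ now yields
$$
0\le\|f-h'\|^2-\|f-h\|^2\le\|h'\|^2-\|h\|^2\le\tfrac72\Delta-(\|b\|_2-\sqrt\Delta)^2 .
$$
Hence $\|b\|_2\le3\sqrt\Delta$. As $h'$ uses only atoms in $I_1$, also $e_1\le\frac72\Delta$.

Let $k\ge2$. Lemma \ref{lem:row} gives $\|\Phi b_{I_k}\|^2\le9\Delta+3\Delta+\Delta$, so $\psi=\Phi(b_{I_k}+w_k)$ has norm at most $5\sqrt\Delta$. Since $\|r_{k-1}\|^2=\langle r_{k-1},f\rangle$ and $r_{k-1}\perp\Phi a$,
$$
\tfrac12e_{k-1}\le\langle r_{k-1},h\rangle=\langle r_{k-1},\Phi b\rangle\le\langle r_{k-1},\psi\rangle .
$$
The vector $\psi$ lies in the span of the atoms in $I_k$. Thus $e_k\le e_{k-1}-e_{k-1}^2/(100\Delta)$ whenever $e_{k-1}>0$. We finish as in \cite{BCDD}. The sequence $e_k$ is nonincreasing, and while it is positive, $1/e_k\ge1/e_{k-1}+1/(100\Delta)$. This proves the upper bound.

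\emph{Lower bound.} If $f=h$ is the average of $2s$ atoms, then $\|r_1\|^2\ge\lambda/(4s)$. So $C(\D,s)\ge\lambda/4$, which suffices when $s\omega<1$, because $\lambda\le1$.

Suppose that $s\omega\ge1$, and let row $i$ attain equality in \eqref{omega}. Its off-diagonal entries with $|G_{ij}|>\omega$ have squares summing to at least $\omega$. Take them in decreasing order of modulus until the sum first reaches $\omega$. Call their index set $T$, and put $\mu=(G_{ij})_{j\in T}$. Then $(|T|-1)\omega<1$, so $|T|\le s$. Either $|T|=1$ or $\|\mu\|_2^2\le2\omega$. In both cases $|T|\,\|\mu\|_2^2\le4$. By Lemma \ref{lem:row}, the absolute row sums of the Gram submatrix $G_T$ are at most $3$. Hence $x=G_T^{-1}\mu$ satisfies
$$
\|x\|_2^2\ge\omega/9,\qquad\|x\|_1\le2/\lambda .
$$
Take $f=h=g_i-\Phi x$. Then $\|h\|_{\mathcal L_1}\le3/\lambda$, and $f$ is orthogonal to the atoms in $T$. The first step can therefore avoid $T$. In that case $r_1$ is a combination of at most $2s+1$ atoms with coefficients $-x$ on $T$, so $\|r_1\|^2\ge\lambda\omega/9$. Thus $C(\D,s)\ge\lambda^3s\omega/81$, as required.

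Ties play no role here. An arbitrarily small generic perturbation of $f$ in $\operatorname{span}\D$, orthogonal to the atoms in $T$, makes all other correlations nonzero and forces the first step to avoid $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:welch}]
As in Welch's bound \cite{Welch}, $\sum_{i,j}G_{ij}^2\ge(\operatorname{tr}G)^2/n=N^2/n$. Some row of $G-I$ thus has Euclidean norm at least $\sqrt{N/(2n)}\ge1$. By \eqref{omega}, this norm is at most $\sqrt\omega+\omega\sqrt N$. So either $\omega>1/4$ or $\omega\sqrt N\ge\frac12\sqrt{N/(2n)}$.
\end{proof}

The learning results need four lemmas. The first is \cite[Theorem II.13]{DS}; its last assertion follows by integration.

\begin{lemma}\label{lem:gauss}
Let $Y$ be an $n\times q$ standard Gaussian matrix with $q\le n$, and let $t>0$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt q+t$ of $\sqrt n$. In particular $E\|Y\|^2\le5n$ for large $n$.
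\end{lemma}

We may assume that a learner never fetches a column twice. By Gram--Schmidt, we may also assume that its scan vectors are orthonormal, omitting scans whose answers are already known. At a given moment, let $S$ be the fetched set and $U$ its complement. Let $W\subset\mathbf R^n$ be the orthogonal complement of the previous scan vectors, with orthogonal projection $P_W$. Put
$$
z=P_W(y-X_S\beta_S),\qquad\tau^2=\sigma^2+\|\beta_U\|_2^2 .
$$
The only new information in a fetch of $j\in U$ is $P_WX_j$. In a scan of a unit vector $v\in W$ it is $X_U^Tv$.

\begin{lemma}\label{lem:cond}
Fix $\beta$ and the private randomness. Given the history, and if $\tau>0$, these answers have the laws
\begin{align}
P_WX_j&\sim\mathcal N\big(\beta_jz/\tau^2,\ (1-\beta_j^2/\tau^2)P_W\big),\label{fetch}\\
X_U^Tv&\sim\nu(\beta_U),\qquad\text{where }\ \nu(b):=\mathcal N\big(\zeta b/\tau^2,\ I-bb^T/\tau^2\big),\quad\zeta=\langle v,z\rangle.\label{scan}
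\end{align}
\end{lemma}

\begin{proof}
The vector $y$ is linear in $(X,\xi)$. So is each answer, once the preceding history is fixed. By induction, the conditional law of $(X,\xi)$ is the standard Gaussian law conditioned on the observed linear equations, with their coefficients regarded as fixed.

These equations determine $X_S$, $(I-P_W)X$ and $\sigma(I-P_W)\xi$. On the independent block $(P_WX_U,P_W\xi)$ they impose only
$$
P_WX_U\beta_U+\sigma P_W\xi=z .
$$
In any orthonormal basis of $W$, the rows of this block are therefore independent standard Gaussian vectors, each conditioned on its inner product with $(\beta_U,\sigma)$. That vector has length $\tau$, and both formulas follow.
\end{proof}

\begin{lemma}\label{lem:kl}
If $\sigma>0$ and $\beta_U=b+\eta$ with $b\perp\eta$, then the Kullback--Leibler divergence satisfies
$$
\KL\big(\nu(\beta_U)\,\|\,\nu(b)\big)=\frac12\log\Big(1+\frac{\|\eta\|_2^2}{\sigma^2}\Big)+\frac{\|\eta\|_2^2}{2\tau^2}\Big(\frac{\zeta^2}{\tau^2}-1\Big).
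$$
\end{lemma}

\begin{proof}
Let $\phi_w$ be the density of $\mathcal N(0,w)$, and put $w_0=\sigma^2$ and $w_1=\sigma^2+\|\eta\|_2^2$. By Bayes' formula, the densities of the two laws at $Z$, relative to standard Gaussian measure, are $\phi_{w_i}(Y_i)/\phi_{\tau^2}(\zeta)$, where $Y_0=\zeta-\langle Z,\beta_U\rangle$ and $Y_1=\zeta-\langle Z,b\rangle$. Under $\nu(\beta_U)$, the variable $Y_i$ has mean $\zeta w_i/\tau^2$ and variance $w_i(1-w_i/\tau^2)$. Thus
$$
EY_i^2/w_i=1+(w_i/\tau^2)(\zeta^2/\tau^2-1).
$$
Substitute this into $\KL=\frac12\log(w_1/w_0)+\frac12E(Y_1^2/w_1-Y_0^2/w_0)$.
\end{proof}

\begin{lemma}\label{lem:elem}
\emph{(i)} For probability measures $P,Q$ and an event $F$,
$$
P(F)\log(1/Q(F))\le\KL(P\|Q)+\log2 .
$$
\emph{(ii)} Let $T$ be a uniformly random $K$-subset of a set of size $N'$. The probability that $L\le N'$ adaptive membership queries find at least $K/2$ elements of $T$ is at most $(4L/N')^{K/2}$.

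\noindent\emph{(iii)} Let $|T|=K$ and $b>0$, and let $\hat T$ index the $K$ largest coordinates of $\hat\beta$. If $|\hat T\cap T|<K/2$, then $\|\hat\beta-b1_T\|_2^2\ge Kb^2/4$.
\end{lemma}

\begin{proof}
Part (i) follows from data processing applied to $1_F$. In (ii), the unqueried positions remain exchangeable, so the number of hits has the same hypergeometric law as for a random $L$-set and a fixed $T$. A union bound over subsets of $T$ of size $\lceil K/2\rceil$ gives $2^K(L/N')^{K/2}$. For (iii), pair each $i\in T\setminus\hat T$ with a different $j\in\hat T\setminus T$. Since $\hat\beta_j\ge\hat\beta_i$, each pair contributes $(b-\hat\beta_i)^2+\hat\beta_j^2\ge b^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Projecting $\hat f$ onto the span of the atoms does not increase its error. So we may assume that the learner returns $\hat\beta$, with error $\|\hat\beta-\beta\|_2^2$. In Steps 1--4 we treat the model with $N-4n$ columns and noise level $\sigma=1/n$, keeping $\eps$ and the fetch budget unchanged. Step 5 deduces the theorem.

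\emph{Step 1: the random target.} Put $k_0=1$ and $k_l=\eps^{-1}(p\eps)^{2^{1-l}}$ for $1\le l\le m$. Then $k_1=p$ and $k_{l-1}\le\eps k_l^2$, with equality for $l\ge2$. Hence
\begin{equation}\label{growth}
k_{l-1}/k_l\le\eps k_l\le\eps k_m\le1/16 .
\end{equation}
In particular $k_l\ge lp$ and $m\le\log n$. With $A=3000/\gamma$, define
$$
K_l=\lceil A2^{m-l}k_l\rceil,\qquad a_l=\frac{8^{l-m}}{32Ak_l},\qquad0\le l\le m .
$$
From \eqref{growth} we get, for large $n$,
\begin{equation}\label{params}
\frac{a_l}{a_{l-1}}\le8\eps k_l\le\frac12,\qquad\sum_l\sqrt{K_la_l}\le\sum_l\frac{2^{l-m}}4\le\frac12,\qquad\sum_lK_l\le3Ak_m<n .
\end{equation}
Choose disjoint blocks $B_0,\dots,B_m$ of column indices, each of size $N'=\lfloor(N-4n)/(m+1)\rfloor\ge N/(4\log N)$. Let $T_l\subset B_l$ be independent uniformly random sets of size $K_l$, and put
$$
\beta=\sum_{l=0}^m\sqrt{a_l/K_l}\;1_{T_l}.
$$
Then $\|\beta\|_1\le1/2$, and $\|\beta\|_2^2=\sum_la_l$ is not random. We shall prove that
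\begin{equation}\label{goal}
P\big(\|\hat\beta-\beta\|_2^2\ge a_m/4\big)\ge3/4 .
\end{equation}
By conditioning on the private randomness, we may take the learner to be deterministic.

\emph{Step 2: the first scale found early.} After the learner has computed $\hat\beta$, extend round $m$ by fetching the columns of the $K_m$ largest coordinates of $\hat\beta$ in $B_m$. There are now at most $L=\lfloor2N^{1-\gamma}\rfloor$ fetches. Let $F_l$ be the event that at least half of $T_l$ has been fetched by the end of round $l$, and let
$$
F_l^*=F_l\setminus(F_0\cup\dots\cup F_{l-1}).
$$
Outside $F_m$ the error is at least $a_m/4$, by Lemma \ref{lem:elem}(iii). So \eqref{goal} follows once we show that
\begin{equation}\label{early}
P(F_l^*)\le2^{l-m}/8,\qquad0\le l\le m .
\end{equation}

Fix $l$. Whenever $j$ is fetched, record $\beta_j$ in the history as well. Then $z$ and $\tau^2=\sigma^2+\sum_ta_t-\|\beta_S\|_2^2$ are functions of the history, and the history determines whether $F_t$ has occurred at the end of round $t$. Stop at the end of round $l$, or at the end of the first round $t<l$ in which $F_t$ occurs. Let $P_l$ be the joint law of $\beta$ and this stopped history. By Lemma \ref{lem:cond}, it is generated by drawing $\beta$, drawing $y\sim\mathcal N(0,(\sigma^2+\sum_ta_t)I)$ independently, and answering the queries according to \eqref{fetch} and \eqref{scan}.

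\emph{Step 3: a law under which scans ignore $T_l$.} Define $Q_l$ by the same procedure, except that a scan is answered according to $\nu(\beta_U-\eta)$, where
$$
\eta=\sqrt{a_l/K_l}\;1_{T_l\cap U}.
$$
The quantities $z$, $\zeta$ and $\tau$ remain the same functions of the history and the query.

Condition on all $T_t$ with $t\ne l$. Under $Q_l$, the law of a scan answer given the history does not depend on $T_l$. The law of a fetch answer depends on $T_l$ only through the recorded value $\beta_j$. Hence $T_l$ stays uniform among the sets consistent with the recorded values, and fetches act as membership queries. Lemma \ref{lem:elem}(ii) gives
\begin{equation}\label{Q}
Q_l(F_l^*)\le(4L/N')^{K_l/2}\le N^{-\gamma K_l/4}.
\end{equation}

\emph{Step 4: comparison of the two laws.} By the chain rule, $\KL(P_l\|Q_l)$ is the $P_l$-expectation of the sum, over all scans before stopping, of the divergences in Lemma \ref{lem:kl}. It vanishes for $l=0$, so let $l\ge1$. There are at most $lp\le k_l$ scans, and $\|\eta\|_2^2\le a_l\le1/4$. As $\sigma=1/n$, the logarithmic terms contribute at most $k_l\log N$.

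Consider the remaining terms in a round $t\le l$ that takes place before stopping. The set $S$ does not change during its scans. Since $F_{t-1}$ has not occurred, $\tau^2\ge a_{t-1}/2$. Let $\Lambda$ be the squared operator norm of $[X_T,\xi]$, where $T=T_0\cup\dots\cup T_m$. The scan vectors are orthonormal, so
$$
\sum_{\text{scans in round }t}\zeta^2\le\|y-X_S\beta_S\|_2^2=\|X_U\beta_U+\sigma\xi\|_2^2\le\Lambda\tau^2 .
$$
This round therefore contributes at most $a_l\Lambda/(2\tau^2)\le a_l\Lambda/a_{t-1}$. By \eqref{params} and Lemma \ref{lem:gauss}, $E\Lambda\le5n$ and $\sum_{t=1}^l1/a_{t-1}\le2/a_{l-1}$. Consequently
$$
\KL(P_l\|Q_l)\le k_l\log N+10n\frac{a_l}{a_{l-1}}\le81k_l\log N .
$$
For every $0\le l\le m$, Lemma \ref{lem:elem}(i) and \eqref{Q} now give
$$
P(F_l^*)\le\frac{82k_l\log N}{(\gamma K_l/4)\log N}\le\frac{328}{\gamma A}\,2^{l-m}\le\frac{2^{l-m}}8 .
$$
This proves \eqref{early}, and hence \eqref{goal}.

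\emph{Step 5: arbitrary noise, including none.} Let $\mathcal A$ be a learner for $N$ columns and noise level $\sigma\ge0$. We build from it a learner for the model of Steps 1--4. It draws a standard Gaussian $n\times4n$ matrix $X'$ and forms
$$
\Sigma=\sigma^2I+4n^{-3}X'X'^T-n^{-2}I .
$$
By Lemma \ref{lem:gauss} applied to $X'^T$, we have $X'X'^T\succeq(n/4)I$, and thus $\Sigma\succeq0$, with probability $1-o(1)$. In that case the new learner adds an independent $\mathcal N(0,\Sigma)$ vector to $y$, runs $\mathcal A$ on $[X,X']$, and keeps the first $N-4n$ coordinates of the output. Otherwise it returns $0$. This is an $(m,p)$-learner, so \eqref{goal} applies to it.

On the event $\Sigma\succeq0$, the joint law of $\beta$ and the input of $\mathcal A$ is that of the model \eqref{model} with coefficients $(\beta,\beta')$, where $\beta'\sim\mathcal N(0,4n^{-3}I_{4n})$ is independent of everything else. Since $E\|\beta'\|_1\le8n^{-1/2}$, we have $\|(\beta,\beta')\|_1\le1$ with probability $1-o(1)$. By averaging, some fixed vector in the unit $\ell^1$ ball makes the error of $\mathcal A$ at least $a_m/4=1/(128Ak_m)$ with probability at least $3/4-o(1)\ge2/3$. This is the claim, with $c=1/(128A)$.
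\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $U_t$ be the set of unselected indices after step $t$, and let $u_t=\|\beta_{U_t}\|_2^2$. We work on the intersection of two events.

First, put $\delta=7\sqrt{d\eps}\le1/4$. For a fixed set $S$ with complement $U$, the matrix
$$
[X_S,\ X_U\beta_U/\|\beta_U\|_2,\ \xi]
$$
is standard Gaussian; the middle column is omitted if $\beta_U=0$. Apply Lemma \ref{lem:gauss} with deviation $\sqrt{2(d+2)\log N}$ to the at most $2N^d$ sets with $|S|\le d$. With probability at least $1-4N^{-2}$, the Gram matrices of all these matrices, divided by $n$, are within $\delta$ of the identity in operator norm.

Second, regard OSGA as a learner that scans $r_{t-1}$ in round $t$, and let $v_t$ be the orthonormalized scan vectors. By \eqref{scan},
$$
X_j^Tv_t=\mu_t\beta_j+e_{t,j},\qquad j\in U_{t-1},
$$
where $\mu_t$ does not depend on $j$, and $e_{t,j}$ is conditionally a centered Gaussian of variance at most $1$. Put $e_{t,j}=0$ if $j$ has already been selected or the scan is omitted. The latter includes the case $\tau=0$, in which the residual vanishes. Successive conditioning gives $E\exp(\frac14\sum_te_{t,j}^2)\le2^{m/2}\le N$. So, with probability at least $1-N^{-2}$, we have $\sum_te_{t,j}^2\le16\log N$ for every $j$. A nonzero residual $r=r_{t-1}$ lies in the span of the scan vectors up to round $t$. The Cauchy--Schwarz inequality then gives a scalar $\mu$ such that
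\begin{equation}\label{corr}
\Big|\frac{X_j^Tr}{\|r\|_2}-\mu\beta_j\Big|\le4\sqrt{\log N}\qquad\text{for all }j\in U_{t-1}.
\end{equation}

Write $U=U_{t-1}$, $u=u_{t-1}$ and $\tau^2=u+\sigma^2$. We claim that
\begin{equation}\label{rec}
u_t\le1/s_t+48\sqrt\eps\,\tau+16\delta^2\sigma^2 .
\end{equation}
As $u_t\le u$, we may assume that $u>24\sqrt\eps\,\tau$ and $u>16\delta^2\sigma^2$. The residual $r$ is the projection of $X_U\beta_U+\sigma\xi$ orthogonally to the selected columns. A Schur complement of a symmetric matrix with spectrum in $[1-\delta,1+\delta]$ has spectrum in the same interval. The first event thus gives
$$
\langle X_U\beta_U,r\rangle\ge n\big((1-\delta)u-\delta\sigma\sqrt u\big)\ge nu/2,\qquad\|r\|_2\le\tfrac32\sqrt n\,\tau .
$$
Summing \eqref{corr} against $\beta_j$ and using $\|\beta\|_1\le1$, we find
$$
\mu u\ge\frac{\sqrt n\,u}{3\tau}-4\sqrt{\log N}\ge\frac{\sqrt n\,u}{6\tau}.
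$$
One of the $s_t$ newly selected indices, say $i$, has $|\beta_i|\le1/s_t$. Every $j\in U_t$ satisfies $|X_j^Tr|\le|X_i^Tr|$. By \eqref{corr},
$$
|\beta_j|\le|\beta_i|+8\sqrt{\log N}/\mu\le1/s_t+48\sqrt\eps\,\tau .
$$
Since $u_t\le\max_{j\in U_t}|\beta_j|$, the claim follows.

Let $B=1/s_m+\sigma^2d\eps$. Then $\eps\le1/d\le B$ and $\sigma\sqrt\eps\le1/d+\sigma^2d\eps\le B$. So \eqref{rec} implies
$$
u_t\le C_1\big(2^{m-t}B+\sqrt{\eps u_{t-1}}\big)
$$
with an absolute constant $C_1$. The numbers $b_t=2^{m-t}B+\eps^{1-2^{-t}}$ satisfy $u_0\le1\le b_0$ and $\sqrt{\eps b_{t-1}}\le\sqrt2\,b_t$. By induction $u_t\le C_2b_t$, for any $C_2\ge1$ with $C_2\ge C_1(1+\sqrt{2C_2})$.

Finally, let $S$ be the final selected set and $U=U_m$. On the first event,
$$
\|\hat\beta_S-\beta_S\|_2=\|(X_S^TX_S)^{-1}X_S^T(X_U\beta_U+\sigma\xi)\|_2\le2\delta\sqrt{u_m+\sigma^2}.
$$
The total error is at most $u_m+4\delta^2(u_m+\sigma^2)\le Cb_m$.
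\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
We have $\eps\le R_m\le2n^{-1/4}$ and $m\le\log n$, so $s\ge m$ for large $n$. Hence $d\le2s+m\le10^{-3}/R_m$ and $\sigma^2d\eps\le R_m$. Theorem \ref{thm:upper} gives the upper bound.

Theorem \ref{thm:lower} gives the first term of the lower bound, which dominates if $\sigma\le\sqrt\eps$. For $\sigma>\sqrt\eps$ we include the standard argument, valid for any estimator. Let $A=3000/\gamma$ and $K=\lceil A/(\sigma\sqrt\eps)\rceil\le n$. Take $\beta=1_T/K$ with $T$ a uniformly random $K$-set. Let $P$ be the law of $(T,X,y)$, and let $Q$ be its law when $y=\sigma\xi$ instead. Then
$$
\KL(P\|Q)=\frac n{2K\sigma^2}\le\frac{K\log N}{2A^2}.
$$
Under $Q$, the $K$ largest coordinates of $\hat\beta$ contain half of $T$ with probability at most $(4K/N)^{K/2}\le N^{-\gamma K/4}$. By Lemma \ref{lem:elem}(i), this has probability at most $1/4$ under $P$. Otherwise the error is at least $1/(4K)\ge\sigma\sqrt\eps/(8A)$, by Lemma \ref{lem:elem}(iii).
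\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norm}]
Put $\theta=\sqrt{\gamma\log N}$. With probability $1-o(1)$, all column norms lie in $[0.9\sqrt n,1.1\sqrt n]$. For a fixed unit vector $v$, the numbers of indices with $|X_j^Tv|\ge\theta+1$ and with $|X_j^Tv|\ge\theta/2-1$ are binomial, with means $N^{1-\gamma/2+o(1)}$ and $N^{1-\gamma/8+o(1)}$. By Chernoff's bound, both are within a factor $2$ of their means, except with probability $\exp(-N^{1-\gamma/2+o(1)})$. The unit sphere has a $1/(2\sqrt n)$-net of size $\exp(O(n\log n))$, and $n\le N^{1-\gamma}$. So, with probability $1-o(1)$, every unit vector $v$ satisfies
$$
\#\{j:|X_j^Tv|\ge\theta\}\ge n,\qquad\#\{j:|X_j^Tv|\ge\theta/2\}\le N^{1-\gamma/9}.
$$

On this event, the $s$ indices with the largest $|X_j^Tv|/\|X_j\|_2$ all have $|X_j^Tv|\ge9\theta/11$. A learner can therefore reproduce an iteration by scanning the normalized residual $v$ and fetching every column with $|X_j^Tv|\ge\theta/2$. This takes at most $mN^{1-\gamma/9}\le N^{1-\gamma/10}$ fetches; let it return $0$ if that budget would be exceeded. Theorem \ref{thm:lower}, with $\gamma/10$ in place of $\gamma$, gives the claim with probability $2/3-o(1)$.
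\end{proof}

\section{Concluding Remarks}

We have found two limits on the savings offered by OSGA. For a dictionary with sparse eigenvalues bounded below, the approximation inequality of \cite{FLX} extends up to step-sizes of order $1/\omega$ and no further. For Gaussian atoms, the rate $\sqrt\eps$ improves in $m$ iterations to $\eps^{1-2^{-m}}+\sigma\sqrt\eps$, and no other rule for selecting and combining atoms improves on this by more than a constant. We end with two remarks on what is not covered.

\begin{remark}
The lower bound in Theorem \ref{thm:approx} needs some independence assumption. If any $s$ atoms span the whole space, then $r_1=0$ and $C(\D,s)=0$, whatever $\omega$ is. The theorem also concerns the validity of \eqref{oracle} for all $k\ge1$. It does not characterize the dictionaries for which that estimate holds from some later iteration on.
\end{remark}

\begin{remark}\label{rem:scope}
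Our learning results use Gaussian atoms and noise, whereas \cite{FLX} assumes bounded outputs. They do not cover its trigonometric dictionary. Moreover, our learners can form $Xu$ only by fetching the support of $u$. The first order methods of \cite{CMW} have restricted updates, but may multiply $X$ by dense vectors. We have not proved Theorem \ref{thm:lower} for learners that combine arbitrary updates with such products.
\end{remark}

\end{document}
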